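\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Reg}{Reg}

\title{The Exact Accuracy Cost of Convex Losses\\ in Score-Difference Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct Preference Optimization (DPO) and its variants apply a convex loss to a difference of scores. These losses are all calibrated, yet they can order responses differently when no score represents the preferences. We ask which loss gives up the least contextual preference accuracy (CPA) when the two responses are sampled independently. For every differentiable, nonincreasing, calibrated convex loss $\phi$, we prove that the worst-case ratio between the preference error of its minimizer and that of the best score is exactly $1+4\Lambda(\phi)$, where $\Lambda(\phi)=\sup_t(\phi'(t)+\phi'(-t))/(2\phi'(0))$. Moreover, flipping an $\varepsilon$ fraction of Bradley--Terry labels costs at most $4\Lambda(\phi)\varepsilon$ in CPA, and this constant is also exact. No differentiable calibrated convex loss has ratio below five, so DPO's logistic loss is minimax optimal among them. The exponential, probit, squared hinge and hinge losses have no finite ratio. The upper bounds do not depend on the number of responses or the range of the rewards. They follow from an inequality for monotone flows on partially ordered sets that extends the Diaconis--Graham inequality.
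\end{abstract}

\section{Introduction}

Many methods for aligning language models fit a scalar score to pairwise comparisons and differ mainly in the loss applied to the score difference. DPO \citep{rafailov} uses the logistic loss, IPO \citep{azar} the squared loss, and SLiC \citep{zhao} the hinge loss. \citet{tang} place these methods in one family indexed by a convex function. If the predictor could be an arbitrary function of the prompt and both responses, every calibrated member of this family would make the same preference decisions in the population limit \citep{bartlett}.

Score differences are not arbitrary functions. \citet{wills} analyze this restriction for DPO when the two responses are conditionally independent. They evaluate a policy by its contextual preference accuracy (CPA), and they bound the CPA lost to misspecification through the triangle-curl of the preference log-odds. They also note that the effect of the restriction on excess risk depends on the loss.

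This raises the question of whether DPO uses the right loss. Under misspecification, part of the error is unavoidable for every score. The remainder arises because the score minimizing the surrogate risk is not the most accurate score. We determine the worst-case size of this remainder as a function of the loss.

\paragraph{Contributions.}
The answer is governed by the number
\begin{equation}\label{eq:Lambda}
\Lambda(\phi):=\sup_{t\in\R}\frac{\phi'(t)+\phi'(-t)}{2\phi'(0)}\in[1,\infty].
\end{equation}
For every differentiable, nonincreasing, calibrated convex loss, the worst-case ratio of the minimizer's error to the best score's error is exactly $1+4\Lambda(\phi)$. The worst-case CPA lost per unit of label corruption is exactly $4\Lambda(\phi)$, where the clean labels may follow any strongly transitive model. The lower bounds five and four persist without monotonicity of the loss, and the logistic loss attains both (Theorem~\ref{thm:main}). For the hinge loss, both constants are infinite.

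The minimizer of a general convex loss does not order responses by any explicit statistic. We therefore work directly with its first-order condition, which says that a certain flow between responses is conserved. Our main tool, Lemma~\ref{lem:poset}, bounds the flow along a partial order by the failure of conservation. It also gives calibration inequalities for approximate minimizers, and hence finite-sample guarantees.

\subsection{Related Works}

The closest result is due to \citet{cfr}. They show that ordering a weighted tournament by its Borda scores, or numbers of wins, is a $5$-approximation for minimum feedback arc set, and that five is tight. The logistic and squared losses both order responses by Borda score \citep{siththaranjan,azar}. The ratio five for these two losses, on finite uniformly sampled response sets, is therefore essentially known. That argument does not apply to losses inducing other orders, and it does not say whether one of them does better. To our knowledge, the formula for general losses, the optimality of five among losses, and the sharp corruption bound for noisy transitive preferences are new. Our lower bounds borrow from \citet{cfr} the idea of tying and then reversing blocks of consecutive items. Lemma~\ref{lem:poset} extends an inequality of \citet{dg} that underlies their upper bound.

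Convex score-based surrogates are in general inconsistent for pairwise disagreement \citep{duchi,calauzenes}. Our ratio measures this inconsistency under independent sampling. For bipartite ranking, \citet{gao} prove consistency for differentiable nonincreasing calibrated convex losses and inconsistency for the hinge loss. \citet{mohri} compare margin-shifted preference losses through consistency bounds that involve minimizability gaps. We compare with the best score directly. Outside convex risk minimization, \citet{kms} give an approximation scheme for feedback arc set in tournaments, and \citet{an} propose a smooth nonconvex loss that targets the Kemeny ranking.

For linear classifiers, \citet{bendavid} also compare convex losses by worst-case guarantees and find the hinge loss essentially optimal. For score differences we reach the opposite conclusion. The numerator in \eqref{eq:Lambda} is twice the derivative of the odd part of $\phi$, whose relevance to label noise was identified by \citet{patrini}.

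\section{Background and Problem Setup}

We use the sampling model of \citet{wills}. The prompt space $\X$ and response space $\Y$ are standard Borel. Given a prompt $X$, the responses $Y,Y'$ are independent with law $p(\cdot\mid X)$. A \emph{preference function} is a measurable $\eta:\X\times\Y^2\to[0,1]$ with $\eta(x,y,y')+\eta(x,y',y)=1$. It gives the probability that $y$ is preferred to $y'$. We suppress arguments inside expectations and write $\|\cdot\|_1=\E|\cdot|$.

A \emph{score} is a bounded measurable $s:\X\times\Y\to\R$, and $\Delta_s(x,y,y'):=s(x,y)-s(x,y')$. In DPO, $s$ is a positive multiple of $\log(\pi/\pi_{\mathrm{ref}})$. Boundedness is assumed only for integrability, and no constant depends on the bound.

\paragraph{Contextual preference accuracy.}
A score makes the decisions $d_s:=(1+\sgn\Delta_s)/2$. Its error, which is one minus its CPA, and the least error of any score are
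\[
R_\eta(s):=\E\bigl[\eta+(1-2\eta)d_s\bigr],
\qquad
\OPT_\eta:=\inf_sR_\eta(s).
\]
The CPA lost relative to the best unrestricted predictor is
\begin{equation}\label{eq:reg}
\Reg_\eta(s):=R_\eta(s)-\E\min\{\eta,1-\eta\}
=\E\bigl[(2\eta-1)_+(1-d_s)+(1-2\eta)_+d_s\bigr].
\end{equation}
We call a preference function $\eta_0$ \emph{strongly transitive} if
\[
\eta_0(x,y,y')>\tfrac12
\quad\Longrightarrow\quad
\eta_0(x,y,z)\ge\eta_0(x,y',z)\quad\text{for all }z.
\]
This covers the strongly stochastically transitive models \citep{shah}. Examples are deterministic rankings, Thurstone models, and Bradley--Terry models $\sigma(\Delta_r)$, where $\sigma(t)=(1+e^{-t})^{-1}$.

\paragraph{Convex losses.}
A loss $\phi:\R\to[0,\infty)$ is \emph{admissible} if it is convex and differentiable with $\phi'(0)<0$. For convex losses, the last condition is classification calibration \citep{bartlett}. The surrogate risk and its excess over the best score are
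\[
\cL_\phi(s):=\E\bigl[\eta\,\phi(\Delta_s)+(1-\eta)\,\phi(-\Delta_s)\bigr],
\qquad
\cE_\phi(s):=\cL_\phi(s)-\inf_{s'}\cL_\phi(s').
\]
A \emph{minimizer for $\eta$} is a score with $\cE_\phi(s)=0$. Throughout, we write
\[
g:=-\phi',\qquad w(t):=g(t)+g(-t),\qquad
\psi(a,t):=a\,g(t)-(1-a)\,g(-t)=g(t)-(1-a)\,w(t).
\]
Thus $\Lambda(\phi)=\sup_tw(t)/w(0)$. The function $\psi$ is the negative derivative of the conditional risk, and $w(t)$ is the change in this derivative when a label at score difference $t$ is flipped. We will use that $\psi$ is nonincreasing in $t$ for $a\in[0,1]$, and that
\begin{equation}\label{eq:psi}
\psi(1-a,-t)=-\psi(a,t),\qquad
\psi(a,t)-\psi(a',t)=(a-a')w(t),\qquad
\psi(a,0)=(2a-1)g(0).
\end{equation}
If $\phi$ is nonincreasing, then $g\ge0$ and $w\ge g(0)>0$.

\paragraph{The cost of a loss.}
The \emph{approximation ratio} $\rho(\phi)$ and the \emph{corruption constant} $\kappa(\phi)$ are the least constants such that
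\[
R_\eta(s)\le\rho(\phi)\,\OPT_\eta,
\qquad
\Reg_{\eta_0}(s)\le\kappa(\phi)\,\|\eta-\eta_0\|_1
\]
for every sampling model as above, every $\eta$, every minimizer $s$ for $\eta$, and every strongly transitive $\eta_0$. Each is infinite if no finite constant works.

To interpret $\kappa$, suppose that labels drawn from $\eta_0$ are flipped with total probability $\varepsilon$, by a rule that may depend on the prompt, the responses and the label. Symmetrizing over the order of the two responses does not change $\cL_\phi$ and gives a preference function with $\|\eta-\eta_0\|_1\le\varepsilon$. A minimizer for the corrupted labels then loses at most $\kappa(\phi)\varepsilon$ in CPA on the clean labels.

\section{Calibration for Score Differences}\label{sec:cal}

Pointwise calibration arguments treat each pair of responses separately. A score couples all pairs that share a response, so we need an inequality that uses this coupling. Proofs are deferred to the Appendix.

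\subsection{Monotone Flows on Partial Orders}

We view an antisymmetric matrix $F$ as a flow, with net outflow $\sum_zF(y,z)$ at $y$.

\begin{lemma}\label{lem:poset}
Let $\succ$ be a strict partial order on a finite set $V$, and let $F:V\times V\to\R$ be antisymmetric. Suppose that $y\succ y'$ implies $F(y,z)\ge F(y',z)$ for all $z$. Then
\[
\sum_{y\succ z}F(y,z)\le\sum_{y\in V}\Bigl|\sum_{z\in V}F(y,z)\Bigr|.
\]
\end{lemma}

No sign condition is imposed on the flow between incomparable elements. For a permutation $\pi$, take $F(i,j)=\frac12[\sgn(i-j)-\sgn(\pi_i-\pi_j)]$, and let $i\succ j$ when $i>j$ and $\pi_i<\pi_j$. The lemma then says that $\pi$ has at most $\sum_i|i-\pi_i|$ inversions, as shown by \citet{dg}.

The proof sends each element to a random maximal element above it. The distribution is an optimal strategy in the zero-sum game $F$ restricted to those maximal elements, known in social choice as a maximal lottery \citep{fishburn}.

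\subsection{Calibration Inequality}

Under strongly transitive preferences, the pairs that a score fails to order correctly form a partial order. By convexity, the flow defined by $\psi$ is monotone along this order. Its net outflow is a gradient, so Lemma~\ref{lem:poset} bounds the lost CPA by a gradient norm. Define
\[
e_s(x,y):=\E_{Z\sim p(\cdot\mid x)}\,\psi\bigl(\eta(x,y,Z),\Delta_s(x,y,Z)\bigr).
\]

\begin{theorem}\label{thm:cal}
Let $\phi$ be admissible with $w\ge0$ and $\Lambda=\Lambda(\phi)<\infty$. For every preference function $\eta$, every strongly transitive $\eta_0$, and every score $s$,
\begin{align}
\Reg_{\eta_0}(s)&\le4\Lambda\,\|\eta-\eta_0\|_1+\frac{2}{g(0)}\|e_s\|_1,\label{eq:cal1}\\
R_\eta(s)&\le(1+4\Lambda)\,\OPT_\eta+\frac{2}{g(0)}\|e_s\|_1.\label{eq:cal2}
\end{align}
If $s$ is a minimizer for $\eta$, then $\|e_s\|_1=0$. If $\phi'$ is $\beta$-Lipschitz, then $\|e_s\|_1\le\sqrt{\beta\,\cE_\phi(s)}$ for every $s$.
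\end{theorem}

\section{Approximation Ratios of Convex Losses}\label{sec:main}

Our main result is that the leading constants in Theorem~\ref{thm:cal} are exact for each nonincreasing loss, and that no admissible loss improves on the logistic loss.

\begin{theorem}\label{thm:main}
Let $\phi$ be admissible.
\begin{enumerate}
\item[(i)] If $\phi$ is nonincreasing, then
\[
\rho(\phi)=1+4\Lambda(\phi),\qquad\kappa(\phi)=4\Lambda(\phi),
\]
including when $\Lambda(\phi)=\infty$.
\item[(ii)] In all cases, $\rho(\phi)\ge5$ and $\kappa(\phi)\ge4$. Both are equalities if $0\le w(t)\le w(0)$ for all $t$.
\end{enumerate}
The lower bounds hold already for one prompt and finitely many uniformly sampled responses. Those for $\kappa$ hold even if $\eta_0$ must be a Bradley--Terry model.
\end{theorem}

The lower-bound instances explain the formula. Split a ranking into blocks of $m$ consecutive responses, and give all responses in a block the same score. Comparisons within the block push its upper half up, and its lower half down, each with total force $w(0)m^2/8$. A flipped comparison between blocks at score distance $t$ cancels $w(t)$ units of force at both endpoints. Hence $w(0)m^2/(8w(t))$ flips per block sustain the ties, and an arbitrarily small further change reverses about $m^2/2$ pairs per block. The quotient is $4w(t)/w(0)$. The proof shows that any distance $t$ can be realized at an exact minimizer with negligible additional corruption.

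Table~\ref{tab} evaluates the theorem on common losses. For strictly convex losses, the minimizers in our instances are unique up to a constant, so the lower bounds do not depend on a choice among minimizers.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Loss & Definition & $w(t)$ & $\rho=1+\kappa$\\
\midrule
Logistic (DPO) & $\log(1+e^{-t})$ & $1$ & $5$\\
Squared (IPO) & $(1-t)^2$ & $4$ & $5$\\
Logistic with margin $\gamma\in\R$ & $\log(1+e^{\gamma-t})$ & $1+\frac{\sinh\gamma}{\cosh\gamma+\cosh t}$ & $\max\{5,\,3+2e^{-\gamma}\}$\\
Smoothed hinge, $0<c\le1$ & $g(t)=\min\{1,(1-t)_+/c\}$ & at most $w(0)=2$ & $5$\\
Exponential & $e^{-t}$ & $2\cosh t$ & $\infty$\\
Squared hinge & $(1-t)_+^2$ & unbounded & $\infty$\\
Probit & $-\log\Phi(t)$ & unbounded & $\infty$\\
\bottomrule
\end{tabular}
\caption{Exact worst-case constants. Here $\Phi$ is the standard normal distribution function.}
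\label{tab}
\end{table}

Differentiability cannot be dropped from the upper bound. Every smoothed hinge loss in the table is optimal, but their limit has no finite ratio.

\begin{proposition}\label{prop:hinge}
For $\phi(t)=(1-t)_+$, we have $\rho(\phi)=\kappa(\phi)=\infty$, even on problems whose minimizer is unique up to a constant.
\end{proposition}

Conditional independence is also essential. An arbitrarily small departure from it removes the multiplicative guarantee.

\begin{proposition}\label{prop:dep}
Let $\phi$ be admissible and nonincreasing, and let $\theta>0$. If the law of $(Y,Y')$ may have any symmetric density in $[1-\theta,1+\theta]$ with respect to $p\otimes p$, then $R_\eta(s)/\OPT_\eta$ is unbounded over problems and their minimizers.
\end{proposition}

\begin{remark}
The barrier at five is caused by convexity. The sigmoid loss $\phi(t)=\sigma(-t)$ satisfies $R_\eta(s)\le2\cL_\phi(s)$, and rescaling scores gives $\inf_s\cL_\phi(s)\le\OPT_\eta$. Hence $R_\eta(s)\le2\,\OPT_\eta+2\cE_\phi(s)$ for this nonconvex loss.
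\end{remark}

\subsection{Finite-Sample Guarantees for DPO}

Let $\ell$ be the logistic loss, and let $\mathcal T(\eta):=\inf_{\eta_0}\|\eta-\eta_0\|_1$ be the distance to the strongly transitive preference functions. Let $\mathcal S_B$ be a class of ReLU networks clipped to $[-B,B]$, with expected Rademacher complexity $\mathfrak R_n(\mathcal S_B)$. Let $\hat s\in\mathcal S_B$ be a measurable minimizer of the empirical logistic risk on $n$ independent comparisons labeled by $\eta$. For $\alpha\in(0,1)$, put
\[
\Gamma_n:=\inf_{s\in\mathcal S_B}\cE_\ell(s)+8\,\mathfrak R_n(\mathcal S_B)+2\log(1+e^{2B})\sqrt{\frac{\log(2/\alpha)}{2n}}.
\]

\begin{corollary}\label{cor:finite}
With probability at least $1-\alpha$, for all strongly transitive $\eta_0$,
\[
R_\eta(\hat s)\le5\,\OPT_\eta+2\sqrt{\Gamma_n},\qquad
\Reg_{\eta_0}(\hat s)\le4\|\eta-\eta_0\|_1+2\sqrt{\Gamma_n},\qquad
\Reg_\eta(\hat s)\le6\,\mathcal T(\eta)+2\sqrt{\Gamma_n}.
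\]
\end{corollary}

The first bound is useful when the best score makes few errors. The other two remain useful when labels are noisy.

For comparison, the CPA bound of \citet[Theorem~12]{wills} tends to $\sqrt{\mathcal I(f^*)/12}$ as its approximation and estimation terms vanish. Here $f^*$ is the preference log-odds, assumed square-integrable, and $\mathcal I(f^*)$ is the mean square of its sum around a random triangle of responses. Their Lemma~16 gives a function $s^*$ with $\E(f^*-\Delta_{s^*})^2=\mathcal I(f^*)/3$. Since $\sigma$ is $\frac14$-Lipschitz, it follows that $6\,\mathcal T(\eta)\le3\sqrt{\mathcal I(f^*)/12}$. Our structural term is thus at most three times theirs. It needs no integrability assumption, and it vanishes for all strongly transitive preferences, whatever their curl.

\section{Conclusion}

Under independent sampling, the worst-case accuracy cost of a differentiable nonincreasing convex loss is determined by the largest slope of its odd part relative to the slope at zero. The best possible approximation ratio is five, the best corruption constant is four, and DPO attains both. Several other calibrated losses admit no finite constant.

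These statements concern CPA and do not by themselves control the quality of generated responses. We have not determined the exact constants for all nonmonotone losses or for all losses with kinks. It also remains open whether a convex objective that uses the labels of a whole triangle jointly can have ratio below five.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:poset}}

\begin{proof}
We prove a stronger statement by induction on $|V|$. Let $\Psi:V\to\R$ satisfy $\Psi(y)\ge\Psi(y')$ whenever $y\succ y'$, and set $e(y):=\Psi(y)+\sum_zF(y,z)$. We claim that
\begin{equation}\label{eq:strong}
\sum_{y\succ z}F(y,z)\le\sum_y|e(y)|.
\end{equation}
The lemma is the case $\Psi=0$. The claim is trivial for empty $V$. Reversing the order and negating $F$ and $\Psi$ preserves the hypotheses and both sides of \eqref{eq:strong}, so we may assume $\sum_u\Psi(u)\ge0$.

For $u\in V$, let $T_u$ be the nonempty set of maximal elements $y$ with $y\succeq u$. The zero-sum game with antisymmetric payoff matrix $F|_{T_u\times T_u}$ has value zero. By the minimax theorem, there is a probability vector $\mu_u$ on $T_u$ with
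\[
\sum_zF(y,z)\mu_u(z)\le0\qquad\text{for all }y\in T_u.
\]
Fix a maximal element $y$. If $u\preceq y$, then $y\in T_u$ and this inequality applies. For the remaining $u$, we use $\sum_zF(y,z)\mu_u(z)\le F(y,u)$. This holds because $z\succeq u$ gives $F(y,z)=-F(z,y)\le-F(u,y)=F(y,u)$. With $\mu:=\sum_u\mu_u$, summing over $u$ yields
\[
\sum_zF(y,z)\mu(z)\le\sum_{u\not\preceq y}F(y,u)=e(y)-\Psi(y)-\sum_{u\prec y}F(y,u).
\]
The measure $\mu$ is supported on maximal elements. Multiply by $\mu(y)$ and sum over $y$. The left side vanishes by antisymmetry, so
\[
\sum_y\mu(y)\Bigl[e(y)-\sum_{u\prec y}F(y,u)\Bigr]\ge\sum_u\sum_y\mu_u(y)\Psi(y)\ge\sum_u\Psi(u)\ge0.
\]
Hence some maximal element $y_0$ satisfies $\sum_{u\prec y_0}F(y_0,u)\le|e(y_0)|$.

Delete $y_0$ and replace $\Psi$ by $\Psi+F(\cdot,y_0)$. This function is again monotone, and $e$ is unchanged on the remaining elements. Adding the inequality for $y_0$ to the induction hypothesis proves \eqref{eq:strong}.
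\end{proof}

\subsection{Proof of Theorem~\ref{thm:cal}}

\begin{proof}
\emph{Inequality \eqref{eq:cal1}.}
Draw $Y_1,\dots,Y_n$ conditionally independently from $p(\cdot\mid X)$, and suppress $X$. On $\{1,\dots,n\}$, define
\[
F(i,j):=\psi\bigl(\eta_0(Y_i,Y_j),\,s(Y_i)-s(Y_j)\bigr),
\qquad
i\succ j\iff\eta_0(Y_i,Y_j)>\tfrac12\ \text{ and }\ s(Y_i)\le s(Y_j).
\]
The relation is irreflexive. It is transitive because $i\succ j\succ k$ implies $\eta_0(Y_i,Y_k)\ge\eta_0(Y_j,Y_k)>\frac12$ and $s(Y_i)\le s(Y_k)$. By \eqref{eq:psi}, $F$ is antisymmetric. Since $w\ge0$, the function $\psi$ is nondecreasing in its first argument, and it is nonincreasing in its second. Thus $i\succ j$ implies $F(i,k)\ge F(j,k)$ for all $k$, and also $F(i,j)\ge(2\eta_0(Y_i,Y_j)-1)g(0)$. Lemma~\ref{lem:poset} gives
\[
g(0)\sum_{i\ne j}\bigl(2\eta_0(Y_i,Y_j)-1\bigr)_+\mathbf 1\{s(Y_i)\le s(Y_j)\}
\le\sum_i\Bigl|\sum_{j\ne i}F(i,j)\Bigr|.
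\]
Let $e^0_s$ be defined like $e_s$, with $\eta_0$ in place of $\eta$. Given $(X,Y_i)$, the terms $F(i,j)$, $j\ne i$, are bounded and independent with mean $e_s^0(X,Y_i)$. Divide by $n(n-1)$, take expectations, and let $n\to\infty$ to obtain
\[
g(0)\,\E\bigl[(2\eta_0-1)_+\mathbf 1\{\Delta_s\le0\}\bigr]\le\|e_s^0\|_1.
\]
Exchanging $Y$ and $Y'$ shows that the two terms in \eqref{eq:reg} have equal expectations. As $1-d_s\le\mathbf 1\{\Delta_s\le0\}$, we get $\Reg_{\eta_0}(s)\le2\|e_s^0\|_1/g(0)$. Finally, \eqref{eq:psi} and $0\le w\le2\Lambda g(0)$ give
\[
\|e_s^0\|_1\le\|e_s\|_1+2\Lambda g(0)\|\eta-\eta_0\|_1,
\]
which proves \eqref{eq:cal1}.

\emph{Inequality \eqref{eq:cal2}.}
Fix a score $r$ and a Borel injection $\iota:\Y\to\R$. Breaking the ties of $r$ by $\iota$, or by $-\iota$, gives two total orders for each prompt. Their preference functions take values in $\{0,1\}$ off the diagonal, are strongly transitive, and average to $d_r$. One of them, say $\eta_0$, therefore satisfies
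\[
\|\eta-\eta_0\|_1\le\E\bigl[\eta+(1-2\eta)\eta_0\bigr]\le R_\eta(r).
\]
For this $\eta_0$, we have $\|d_s-\eta_0\|_1=\Reg_{\eta_0}(s)$. Hence $R_\eta(s)\le R_\eta(r)+\Reg_{\eta_0}(s)$. Apply \eqref{eq:cal1} and take the infimum over $r$.

\emph{The gradient term.}
For a score $u$, dominated convergence and antisymmetry give
\[
\frac{d}{d\epsilon}\cL_\phi(s+\epsilon u)\Big|_{\epsilon=0}=-\E\bigl[\psi(\eta,\Delta_s)\Delta_u\bigr]=-2\,\E[e_su].
\]
Taking $u=e_s$ shows that $e_s=0$ almost surely at a minimizer. If $\phi'$ is $\beta$-Lipschitz, then $\E\Delta_u^2\le2\,\E u^2$ gives
\[
\cL_\phi(s+u)\le\cL_\phi(s)-2\,\E[e_su]+\beta\,\E u^2.
\]
With $u=e_s/\beta$, this yields $\|e_s\|_1^2\le\E e_s^2\le\beta\,\cE_\phi(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The upper bounds follow from Theorem~\ref{thm:cal}. For the lower bounds, take one prompt and the uniform distribution on $\Y=\{1,\dots,N\}\times\{1,\dots,m\}$, with $m$ even. \emph{Block $i$} is the set of responses with first coordinate $i$. Order $\Y$ lexicographically, and let $\eta_0(y,z)=1$ for $y>z$. This $\eta_0$ is a limit of Bradley--Terry models. Both sides of the inequality defining $\kappa$ are continuous in $\eta_0$, so lower bounds obtained with it also hold over Bradley--Terry models.

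Put $v_a:=2a-m-1$, with positive and negative parts $v_a^\pm$. Then $|v_a|<m$ and $\sum_av_a^+=\sum_av_a^-=m^2/4$. For a score $s$, write $t_{yz}:=s(y)-s(z)$. By convexity, $s$ is a minimizer for $\eta$ if and only if
\begin{equation}\label{eq:foc}
\sum_zF(y,z)=0\quad\text{for all }y,\qquad\text{where }F(y,z):=\psi\bigl(\eta(y,z),t_{yz}\bigr).
\end{equation}

Let $D:=\sum_{y>z}\eta(z,y)$. In units of $2/(Nm)^2$, the distance $\|\eta-\eta_0\|_1$ equals $D$. In the same units, the diagonal contributes $Nm/4$ to $R_\eta(s)$. A pair $y>z$ contributes $\eta(z,y)$, $\frac12$ or $\eta(y,z)$ according as $t_{yz}$ is positive, zero or negative. In particular, $\OPT_\eta$ is at most $D+Nm/4$ in these units.

Suppose that every pair $y>z$ has $t_{yz}>0$ or $\eta(y,z)\ge\frac12$, and that at least $J$ such pairs have $t_{yz}<0$ and $\eta(y,z)=1$. Then
\begin{equation}\label{eq:account}
\frac{R_\eta(s)}{\OPT_\eta}\ge1+\frac{J}{D+Nm/4},
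\qquad
\frac{\Reg_{\eta_0}(s)}{\|\eta-\eta_0\|_1}\ge\frac JD.
\end{equation}

We first show that ties can be broken in any direction at negligible cost.

\begin{lemma}\label{lem:tie}
Let $\phi$ be admissible and nonincreasing, let $s$ be a minimizer for $\eta$ on $\Y$, and let $u:\Y\to\R$. There are positive numbers $\epsilon_l\to0$ and preference functions $\eta_l\to\eta$ such that $s+\epsilon_lu$ is a minimizer for $\eta_l$.
\end{lemma}

\begin{proof}
The flow in \eqref{eq:foc} satisfies $F(y,z)\le g(t_{yz})$. Fix $\gamma\in(0,1)$, and let $t'_{yz}$ be the differences of $s+\epsilon u$. For small $\epsilon>0$, all pairs satisfy $(1-\gamma)F(y,z)\le g(t'_{yz})$. This follows from $g\ge0$ when $F(y,z)\le0$, and from continuity of $g$ at $t_{yz}$ otherwise. Define
\[
\eta'(y,z):=1-\frac{g(t'_{yz})-(1-\gamma)F(y,z)}{w(t'_{yz})}.
\]
Then $\eta'\le1$ and $\eta'(y,z)+\eta'(z,y)=1$, so $\eta'$ is a preference function. Its flow at $s+\epsilon u$ is $(1-\gamma)F$, which satisfies \eqref{eq:foc}. Finally, $\eta'\to\eta$ as $\gamma,\epsilon\to0$.
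\end{proof}

\begin{proof}[Proof of the lower bounds in (i)]
\emph{Parameters.}
Fix $0<W<\sup w$. Since $w$ is even and continuous, there are $t_0,\delta>0$ with $w\ge W$ on $[t_0,t_0+\delta]$ and $g(2\delta)>0$. For an integer $L\ge8$, put $h:=\delta/L$ and $g_k:=g(kh)$. Let $\cK$ be the set of $L$ consecutive integers starting at $\lceil t_0/h\rceil$, and let $\bar k$ be their mean. Then $kh\in[t_0,t_0+\delta]$ for $k\in\cK$. Since $\bar k=O(L)$, we can fix $L$ so that
\begin{equation}\label{eq:L}
\frac{g_0\bar k}{4L^2}\le g(2\delta).
\end{equation}
Note that $\sum_{k\ge1}g_k\le\phi(0)/h<\infty$. Below, $N\to\infty$ with all other parameters fixed.

\emph{Construction.}
Call the first $L$ blocks \emph{bottom} and the last $L$ blocks \emph{top}, and let $M$ index the remaining \emph{middle} blocks. For $i\in M$, let $\xi_i$ and $\zeta_i$ be the fractions of $k\in\cK$ with $i-k\notin M$ and $i+k\notin M$, respectively. For large $N$, we have $\sum_i\xi_i=\sum_i\zeta_i=\bar k$. For $y=(i,a)$ and $z=(j,b)$ with $i>j$, define
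\begin{equation}\label{eq:U}
U(y,z):=g_0\cdot
\begin{cases}
4v_a^+v_b^-/(Lm^2), & i,j\in M,\ i-j\in\cK,\\
\xi_iv_a^+/(Lm), & i\in M,\ j\text{ bottom},\\
\zeta_jv_b^-/(Lm), & i\text{ top},\ j\in M,\\
-\bar k/(4L^2), & i\text{ top},\ j\text{ bottom},\\
0, & \text{otherwise}.
\end{cases}
\end{equation}
Extend $U$ antisymmetrically, with value zero inside blocks. At a middle response $(i,a)$, lower blocks contribute $g_0v_a^+$ to the row sum of $U$, and higher blocks contribute $-g_0v_a^-$. The row sum is therefore $g_0v_a$. At a top response it is
\[
g_0\Bigl(\frac{\bar k\,m^2/4}{Lm}-Lm\,\frac{\bar k}{4L^2}\Bigr)=0,
\]
and likewise it is zero at a bottom response.

Set $s(i,a):=ih$. Let $\eta=\eta_0$ inside middle blocks and $\eta=\frac12$ inside the other blocks. For $y=(i,a)$ and $z=(j,b)$ with $k=i-j>0$, put
\begin{equation}\label{eq:eta}
\eta(z,y):=\frac{g_{N-k}+U(y,z)}{w(kh)},\qquad\eta(y,z):=1-\eta(z,y).
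\end{equation}

\emph{The values in \eqref{eq:eta} are probabilities.}
If $U(y,z)<0$, then $N-k<2L$, so $g_{N-k}\ge g(2\delta)$. By \eqref{eq:L}, the numerator is always nonnegative. If $U(y,z)\le0$, the numerator is at most $g_0$. If $U(y,z)>0$, then $U(y,z)\le4g_0/L\le g_0/2$ and $k\le L+\max\cK$, so $g_{N-k}\le g_0/2$ for large $N$. In all cases the numerator is at most $g_0\le w(kh)$.

\emph{The score $s$ is a minimizer.}
Between blocks, $F(y,z)=g_k-g_{N-k}-U(y,z)$. The terms $g_k-g_{N-k}$ contribute to a row in block $i$ the amount
\[
m\sum_{k=1}^{i-1}(g_k-g_{N-k})-m\sum_{k=1}^{N-i}(g_k-g_{N-k})=m\sum_{k=1}^{N-1}(g_k-g_{N-k})=0.
\]
Pairs inside the block contribute $g_0v_a$ at a middle response $(i,a)$ and zero elsewhere. This cancels the row sum of $-U$, so \eqref{eq:foc} holds.

\emph{Cost.}
The terms $g_{N-k}$ contribute at most $(m^2/g_0)\sum_{l<N}l\,g_l$ to $D$. This is $o(N)$ because $\sum_lg_l<\infty$. The first case of \eqref{eq:U} contributes at most $Ng_0m^2/(4W)$. The other nonzero cases, and the pairs inside top and bottom blocks, involve $O(1)$ pairs. Thus
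\[
D\le\frac{Ng_0m^2}{4W}+o(N).
\]

Apply Lemma~\ref{lem:tie} with $u(i,a)=-a$. For large $l$, the minimizers $s+\epsilon_lu$ all induce the same order, which keeps the blocks in place and reverses each one. Under $\eta$, this order satisfies \eqref{eq:account} with $J=(N-2L)\binom m2$. Both ratios in \eqref{eq:account} are continuous in $\eta$. Letting $l\to\infty$ and then $N\to\infty$ gives
\[
\min\{\rho(\phi)-1,\kappa(\phi)\}\ge\frac{\binom m2}{g_0m^2/(4W)+m/4}.
\]
As $m\to\infty$, the right side tends to $2W/g_0=4W/w(0)$. Let $W\uparrow\sup w$.
\end{proof}

\begin{proof}[Proof of the lower bounds in (ii)]
By (i), we may assume that $\phi$ is not nonincreasing. Then $\phi(t)\ge c|t|-C$ for some $c,C>0$, so every finite problem has a minimizer. We may also assume that at least one of $\rho(\phi)$ and $\kappa(\phi)$ is finite.

Fix $m$ and $\lambda\in(1,2)$. For $y=(i,a)$ and $z=(j,b)$ with $1\le i-j\le8$, put
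\[
\eta(z,y):=\frac{\lambda v_a^+v_b^-}{4m^2}\le\frac12,\qquad\eta(y,z):=1-\eta(z,y).
\]
Let $\eta=\eta_0$ on all other pairs. Then $D\le\lambda Nm^2/8$. Let $s$ be a minimizer for $\eta$. Choose $\delta>0$ such that
\[
17m\sup_{|t|\le\delta}|w(t)-w(0)|<(\lambda-1)w(0).
\]
For $8<i\le N-8$, the \emph{window} of block $i$ consists of the $17m$ responses in blocks $i-8,\dots,i+8$. Call such a block \emph{flat} if $s$ varies by at most $\delta$ on its window.

\emph{Flat blocks are strictly reversed.}
For $y=(i,a)$ in a flat block,
\[
\sum_z\eta(y,z)=\bigl(i-\tfrac12\bigr)m+\tfrac12(1-\lambda)v_a.
\]
Let $y'=(i,b)$ with $b<a$. The rows $\eta(y,\cdot)$ and $\eta(y',\cdot)$ agree outside the window, and $\sum_z[\eta(y',z)-\eta(y,z)]\ge\lambda-1$. If $s(y)\ge s(y')$, then \eqref{eq:foc}, monotonicity of $\psi$ in $t$, and \eqref{eq:psi} would give
\[
0=\sum_z\bigl[F(y',z)-F(y,z)\bigr]\ge\sum_z\bigl[\eta(y',z)-\eta(y,z)\bigr]w(t_{yz})>0,
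\]
by the choice of $\delta$. Hence $s(y)<s(y')$.

\emph{All but $o(N)$ blocks are flat.}
In the units used above, each pair $y>z$ with $s(y)<s(z)$ contributes at least $\frac12$ to both $R_\eta(s)$ and $\Reg_{\eta_0}(s)$. Since $D+Nm/4=O(N)$ and one of $\rho,\kappa$ is finite, there are $O(N)$ such pairs.

Fix a threshold $\tau$, and list the bits $\mathbf 1\{s(y)\ge\tau\}$ in increasing order of $y$. If a one is immediately followed by a zero in $q$ places, then at least $q(q+1)/2$ pairs are reversed. Hence the list changes value at most $2q+1=O(\sqrt N)$ times, uniformly in $\tau$.

Next, $\cL_\phi(s)\le\phi(0)$ implies $\E|s(Y)-s(Y')|\le C':=(\phi(0)+C)/c$. Fix $\theta>0$. By Markov's inequality, some interval of length $2C'/\theta$ contains the scores of all but $\theta Nm$ responses. Cover this interval by consecutive half-open cells of length $\delta$, whose number does not depend on $N$. The window of a block that is not flat contains either an exceptional response or two consecutive responses separated by a cell endpoint. Each response lies in at most $17$ windows, so at most $17\theta Nm+O(\sqrt N)$ blocks are not flat. As $\theta$ is arbitrary, this number is $o(N)$.

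Thus \eqref{eq:account} applies with $J=(1-o(1))N\binom m2$, and
\[
\min\{\rho(\phi)-1,\kappa(\phi)\}\ge\frac{\binom m2}{\lambda m^2/8+m/4}.
\]
Letting $m\to\infty$ and $\lambda\downarrow1$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hinge}}

\begin{proof}
Use the response set and notation of Appendix~\ref{app:main}, with $N=m\ge4$. Put
\[
\gamma:=1/m,\qquad s(i,a):=i,\qquad G(a,b):=\gamma/2+(1-\gamma)\mathbf 1\{b>a\}\in(0,1).
\]
Inside each block, let $\eta(y,z)=1-\gamma/2$ for $y>z$. Let $\eta((1,a),(N,b))=G(a,b)$. Extend these values by reciprocity, and let $\eta=\eta_0$ on all other pairs.

For each pair, we select a negative subgradient $F(y,z)$ of its conditional risk at $t_{yz}$.
\begin{itemize}
\item Inside a block, $F((i,a),(i,b))=(1-\gamma)\sgn(a-b)$.
\item Between adjacent blocks, $t_{yz}=1$ and any value in $[0,1]$ is allowed. We take $F((i,a),(i-1,b))=G(a,b)$.
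\item Between the end blocks, $F((1,a),(N,b))=G(a,b)$.
\end{itemize}
The reversed pairs are determined by antisymmetry, and $F=0$ on the rest. The row sum at $(i,a)$ is
\[
(1-\gamma)v_a+\sum_b\bigl[G(a,b)-G(b,a)\bigr]=0,
\]
so $s$ is a minimizer. Any other minimizer attains equality in every pair's subgradient inequality. Since $0<G<1$, all its differences between adjacent blocks equal one, and it differs from $s$ by a constant.

The ties inside blocks contribute $\frac12N\binom m2$, which is of order $m^3$, to both $R_\eta(s)$ and $\Reg_{\eta_0}(s)$. On the other hand, $D\le\frac\gamma2N\binom m2+m^2$, so $D+Nm/4=O(m^2)$. Both ratios tend to infinity with $m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dep}}

\begin{proof}
Use the construction \eqref{eq:U}--\eqref{eq:eta} with $t_0=\delta$ and $g(2\delta)>0$. Then $g_k\ge g(2\delta)$ for $k\in\cK$. On the pairs in the first case of \eqref{eq:U}, remove $U$ from \eqref{eq:eta}, and instead give the pair and its reverse the sampling weight
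\[
\omega(y,z):=1-\frac{U(y,z)}{g_k-g_{N-k}}.
\]
Give all other pairs weight one. For large $N$, we have $1-8g_0/(Lg(2\delta))\le\omega\le1$. If $L$ is large enough, the normalized density therefore lies in $[1-\theta,1+\theta]$.

On the modified pairs, the weighted flow $\omega\,\psi(\eta,t_{yz})$ is still $g_k-g_{N-k}-U$. Hence $s$ minimizes the weighted risk. Now $D=o(N)$, so the unnormalized error of the lexicographic order is at most $Nm/4+o(N)$. That of $s$ is at least $\frac12N\binom m2$, because $s$ is constant on blocks. The ratio is at least $m-1-o(1)$, and $m$ is arbitrary.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}

\begin{proof}
The standard uniform deviation bound, as derived in the proof of Theorem~12 of \citet{wills}, states that with probability at least $1-\alpha$ the empirical and population logistic risks differ on $\mathcal S_B$ by at most
\[
4\,\mathfrak R_n(\mathcal S_B)+\log(1+e^{2B})\sqrt{\frac{\log(2/\alpha)}{2n}}.
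\]
On this event, $\cE_\ell(\hat s)\le\Gamma_n$. The logistic loss has $\Lambda=1$, $g(0)=\frac12$ and $\beta=\frac14$, so Theorem~\ref{thm:cal} gives the first two bounds. The integrand in \eqref{eq:reg} is $2$-Lipschitz in $\eta$, whence
\[
\Reg_\eta(\hat s)\le\Reg_{\eta_0}(\hat s)+2\|\eta-\eta_0\|_1.
\]
Combining this with the second bound and taking the infimum over $\eta_0$ gives the third.
\end{proof}

\end{document}
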